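\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem*{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{How much cooperation does consensus need?\\
A root-exponential law for signed digraphs and an exact sign test for rings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies linear consensus with constant, signed, non-reciprocal weights when very few arcs are cooperative (positive). On every 2-connected two-way network, a single cooperative arc is shown to suffice, with all other arcs antagonistic. The cost of such scarcity is then determined. Define fragility as the worst-case gain from disturbance to disagreement, in the maximum norm, multiplied by the largest total gain used by an agent. Over all digraphs with $N$ agents and at most $k$ cooperative arcs, the least fragility is $\exp(\Theta(\sqrt{N/k}))$, up to a constant factor. Hence order $N/\log^2N$ cooperative arcs are necessary for polynomial fragility, and they are sufficient on a suitable digraph. Ring digraphs with equal macro-vertices attain the law up to a factor polynomial in the number of macro-vertices. For all ring digraphs and all two-way trees, the sign patterns that allow consensus are characterized by one integer inequality. The results carry over to double integrators with relative position and velocity feedback.
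\end{abstract}

\begin{IEEEkeywords}
Consensus, signed digraphs, ring digraphs, antagonistic interactions, fundamental limits
\end{IEEEkeywords}

\section{INTRODUCTION}
Consensus protocols let a swarm agree on a velocity, or hold a formation, using only relative measurements. A positive weight makes an agent chase its neighbor, and a negative weight makes it flee. Negative weights model hostile links, and they are also introduced on purpose, since they can move the consensus value outside the convex hull of the initial states. It is therefore natural to ask how much of a network can be antagonistic before agreement is lost.

For reciprocal weights the answer is known. The positive links must connect all $N$ agents, so at least $N-1$ are needed \cite{BD,ZB}. For digraphs, the literature gives margins for perturbed weights \cite{MZ,ASMN}, tests based on eventual positivity \cite{Fontan}, and examples in which about half of the weights are negative \cite{Med}.

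The count is explicit in cyclic pursuit, where at most one gain can be negative \cite{SG}. Ring digraphs add reverse arcs to the pursuit cycle \cite{AC,Par}. Dennisselvan, Kumar and Mukherjee \cite{DKM} studied swarms on rings with identical macro-vertices of size two. They observed that $N/2$ of the $3N/2$ arcs can be negative, and left larger and non-identical macro-vertices open. Their observation raises three questions. How few cooperative arcs are enough? What does their scarcity cost? Where must they be placed?

This paper gives the following answers, for constant weights that need not be reciprocal.
\begin{enumerate}
\item On every 2-connected two-way network, one cooperative arc is enough, and it can be any prescribed arc (Theorem~\ref{th:one}).
\item With at most $k$ cooperative arcs, the least fragility over all digraphs is $\exp(\Theta(\sqrt{N/k}))$, up to a constant factor (Theorem~\ref{th:main}). This is the main result. Its lower bound assumes nothing about topology, symmetry or balance.
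\item On ring digraphs with arbitrary macro-vertices, and on two-way trees, a signature count decides which sign patterns allow consensus (Theorem~\ref{th:sign}). For the rings of \cite{DKM}, the largest possible number of antagonistic arcs is $N$.
\end{enumerate}

Controlling many modes through few inputs is known to be costly in other settings \cite{GH,PZB}. The lower bound here uses the displacement-rank mechanism of Beckermann and Townsend \cite{BT}; see also \cite{FH}. Estimates of that type rely on normality or on separated spectral sets, whereas the antagonistic part of a digraph is an arbitrary Markov generator. The main new ingredient, Lemma~\ref{le:markov}, removes this obstacle. The upper bound combines the inverse spectral recursion for trees \cite{Duarte} with the geometric nodes of Newman \cite{Newman}. The sufficiency of the sign test uses time-scale separation in the manner of Fisher and Fuller \cite{FF}.

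\emph{Notation:} We write $\iota=\sqrt{-1}$, $\one$ for the vector of ones, $e_i$ for a coordinate vector, and $\Pi=I-\one\one^T/N$. Disagreement is measured by
\[
\|x\|_\circ=\min_{a\in\mathbb C}\|x-a\one\|_\infty ,
\]
which is a norm on $\mathbb C^N/\mathbb C\one$. If $\one$ is an eigenvector of $X$, then $\bar X$ is the map induced on this quotient, and $\|\bar X\|_\circ\le\|X\|_\infty$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. The symbols $c,C$ denote positive absolute constants that may change between lines.

\section{PRELIMINARIES}
Each arc $(i,j)$ of a digraph on $N\ge2$ vertices has a real weight $a_{ij}\ne0$, and $a_{ij}=0$ if the arc is absent. The arc is \emph{cooperative} if $a_{ij}>0$ and \emph{antagonistic} if $a_{ij}<0$. The Laplacian and the gain level are
\[
(Lx)_i=\sum_ja_{ij}(x_i-x_j),\qquad \Delta(L)=\max_i\sum_j|a_{ij}| .
\]
Note that $\|Lx\|_\infty\le2\Delta(L)\|x\|_\circ$. A \emph{link} is an edge of the underlying undirected graph. A network is \emph{two-way} if every link carries both arcs, whose weights and signs are unrelated.

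\begin{definition}[\cite{AC,Par}]
A ring digraph has vertices $i\in\mathbb Z_N$, $N\ge3$, all the forward arcs $(i,i-1)$, and any subset of the reverse arcs $(i-1,i)$. If some reverse arc is absent, the one-way links cut the ring into two-way paths, called macro-vertices. The one-way arc that starts in a macro-vertex is counted as part of it.
\end{definition}

Three classical results will be used.

\begin{theo}[{\cite[Sec.~3.3]{HJ}}]\label{th:horn}
For $N\times N$ matrices $X,Y$ and $q\le N$,
$\prod_{i\le q}\sigma_i(XY)\le\prod_{i\le q}\sigma_i(X)\sigma_i(Y)$.
\end{theo}

\begin{theo}[\cite{Kautz}]\label{th:kautz}
Let $p_0,\dots,p_{\ell-1}>0$ be distinct, and put
\[
u_l(z)=\frac{\sqrt{2p_l}}{z+p_l},\qquad
\phi_l(z)=u_l(z)\prod_{l'<l}\frac{z-p_{l'}}{z+p_{l'}} .
\]
For the inner product $\frac1{2\pi}\int f(\iota y)\overline{g(\iota y)}\,dy$, the $\phi_l$ form an orthonormal basis of the span of the $u_l$, and $\langle u_l,u_{l'}\rangle=2\sqrt{p_lp_{l'}}/(p_l+p_{l'})$.
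\end{theo}

\begin{theo}[\cite{LEC}]\label{th:st}
Let $\{u,v\}$ be an edge of a 2-connected graph. The vertices can be ordered, with $u$ first and $v$ last, so that every other vertex has an earlier and a later neighbor.
\end{theo}

\section{PROBLEM FORMULATION}
Consider agents subject to a disturbance $d$,
\begin{equation}\label{eq:first}
\dot x=-Lx+d .
\end{equation}
For $d=0$, all initial states lead to consensus exactly when the spectrum of $\bar L$ lies in the open right half-plane. We then call $L$ a \emph{consensus Laplacian}. Double integrators are treated in Section~\ref{sec:second}.

\begin{definition}
The disturbance gain and the fragility of a consensus Laplacian are
\[
\gamma(L)=\sup_{\re s\ge0}\|(s+\bar L)^{-1}\|_\circ,\qquad
\Gamma(L)=\Delta(L)\gamma(L).
\]
\end{definition}

Fragility is unchanged when time is rescaled. Since $\|\bar L\|_\circ\le2\Delta$, we always have $\Gamma\ge1/2$. If $\|e^{-t\bar L}\|_\circ\le Me^{-\lambda t}$ for all $t\ge 0$, then $\Gamma\le M\Delta/\lambda$. Large fragility therefore forces large gains, slow convergence or large overshoot. A Neumann series gives the following fact.

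\smallskip\noindent
(N) \emph{If $\|\bar E\|_\circ\le1/(2\gamma(L))$, then $s+\bar L+\bar E$ has an inverse of norm at most $2\gamma(L)$ whenever $\re s\ge0$.}

\begin{problem}
Find the least fragility of a consensus network with $N$ agents and at most $k$ cooperative arcs. For ring digraphs, find all sign patterns that allow consensus.
\end{problem}

\section{MAIN RESULTS}

\begin{theo}\label{th:main}
There are absolute constants $c,C>0$ such that the following hold for all $N\ge2$ and $1\le k\le N$.
\begin{enumerate}
\item[(i)] If $L$ is a consensus Laplacian on $N$ vertices, and at most $k$ vertices have an outgoing cooperative arc, then
\[
\Gamma(L)\ge\tfrac14\exp\big(c\sqrt{N/k}\big).
\]
\item[(ii)] Some consensus Laplacian on $N$ vertices has at most $k$ cooperative arcs and
\[
\Gamma(L)\le\exp\big(C\sqrt{N/k}\big).
\]
\end{enumerate}
\end{theo}

\begin{rmk}
Fragility polynomial in $N$ is thus achievable exactly when $k=\Omega(N/\log^2N)$, and bounded fragility exactly when $k=\Omega(N)$. Since $\|x\|_\circ\le\|\Pi x\|_2\le\sqrt N\|x\|_\circ$, the first threshold is the same for the Euclidean $H_\infty$ norm.
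\end{rmk}

\subsection{The price of scarce cooperation}
The idea behind part (i) is as follows. A rational filter with one zero in each dyadic time scale contracts a fixed fraction of all directions for the antagonistic part of the network. The network itself has to undo this contraction, except on a subspace whose dimension is limited by $k$.

Let $A$ be a Laplacian with $a_{ij}>0$ for all $i\ne j$. Then $-A$ generates a Markov chain with a stationary distribution $\mu>0$. Put $\|x\|_\mu^2=\sum_i\mu_i|x_i|^2$ and $Q(p)=p(A+p)^{-1}$. In the next lemma, adjoints and singular values refer to $\|\cdot\|_\mu$.

\begin{lemma}\label{le:markov}
Let $p_l=2^lp_0>0$, $C_l=(A-p_l)(A+p_l)^{-1}$ and $T=C_0C_1\cdots C_{\ell-1}$. Then
\[
N-\sum_i\sigma_i(T)^2\ \ge\ \tfrac2{11}\big(\tr Q(p_\ell)-\tr Q(p_0)\big).
\]
\end{lemma}

\begin{proof}
\emph{One scale.} Fix a vertex $i$, and let $x_i=e_i/\sqrt{\mu_i}$ and $q(p)=Q(p)_{ii}$. Let $\tau$ be the time at which the chain first occupies $i$, and put $h_p(j)=\mathbb E_je^{-p\tau}$. The strong Markov property gives $Q(p)_{ji}=h_p(j)q(p)$. Since $\mu^TQ(p)=\mu^T$,
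\begin{equation}\label{eq:hit}
\sum_j\mu_jh_p(j)=\mu_i/q(p).
\end{equation}
By Jensen's inequality $h_p^2\le h_{2p}$. Hence
\[
\|Q(p)x_i\|_\mu^2=\frac{q(p)^2}{\mu_i}\sum_j\mu_jh_p(j)^2\le\frac{q(p)^2}{q(2p)} .
\]
Equation \eqref{eq:hit} shows that $q$ is nondecreasing. Also $q(p)/p=\int_0^\infty e^{-pt}(e^{-tA})_{ii}\,dt$ is nonincreasing, so $q(p)\ge q(2p)/2$. With $p=p_l$ we have $C_l=I-2Q(p)$, and therefore
\begin{align*}
1-\|C_lx_i\|_\mu^2&=4q(p)-4\|Q(p)x_i\|_\mu^2\\
&\ge\frac{4q(p)}{q(2p)}\big(q(2p)-q(p)\big)\\
&\ge2\big(q(2p)-q(p)\big).
\end{align*}
Summing over $l$ and $i$ gives
\begin{equation}\label{eq:scales}
\sum_{i,l}\big(1-\|C_lx_i\|_\mu^2\big)\ge2\big(\tr Q(p_\ell)-\tr Q(p_0)\big).
\end{equation}

\emph{All scales together.} The operator $\mathcal H=A+A^*$ is positive semidefinite, because $\langle\mathcal Hx,x\rangle_\mu=\sum_{i,j}\mu_ia_{ij}|x_i-x_j|^2$. Let $u_l,\phi_l$ be as in Theorem~\ref{th:kautz}. Expanding $\|(A+p_l)y\|_\mu^2-\|(A-p_l)y\|_\mu^2$ at $y=(A+p_l)^{-1}x$ gives
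\[
\|x\|_\mu^2-\|C_lx\|_\mu^2=\|\mathcal H^{1/2}u_l(A)x\|_\mu^2 .
\]
Apply this identity to $C_0\cdots C_{l-1}x$ and telescope:
\[
\|x\|_\mu^2-\|Tx\|_\mu^2=\sum_l\|\mathcal H^{1/2}\phi_l(A)x\|_\mu^2 .
\]
Write $u_l=\sum_{l'}Z_{ll'}\phi_{l'}$. Then $ZZ^*$ is the Gram matrix of the $u_l$. Its diagonal entries are $1$, and its other entries lie between $0$ and $2\cdot2^{-|l-l'|/2}$. Hence $\|Z\|_2^2\le1+4/(\sqrt2-1)<11$, and
\[
\sum_l\big(\|x\|_\mu^2-\|C_lx\|_\mu^2\big)\le11\big(\|x\|_\mu^2-\|Tx\|_\mu^2\big).
\]
Summing this over the orthonormal basis $x_i$ and using \eqref{eq:scales} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Rescale so that $\Delta(L)=1$ and $\gamma=\gamma(L)=\Gamma(L)\ge1/2$. Put $\delta=1/176$. By decreasing $c$, we may assume $\delta N\ge1$.

\emph{Step 1: Splitting.} Write $L=L_+-L_-$, where $L_\pm$ are the Laplacians with weights $\max(\pm a_{ij},0)$. At most $k$ rows of $L_+$ are nonzero. Let $\epsilon=1/(2\gamma)\le1$ and
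\[
A=L_-+\epsilon\Pi,\qquad B=L-\epsilon\Pi .
\]
Then $A+B=L_+$ has rank at most $k$.

The matrix $A$ is a Laplacian with all weights positive. The eigenvalues of $\bar A=\bar L_-+\epsilon$ have real part at least $\epsilon$ and modulus at most $3$. The equation $\mu^TA=0$ gives $(1+\epsilon)\mu_i\ge\epsilon/N$, so
\begin{equation}\label{eq:mumin}
\mu_i\ge\epsilon/(2N).
\end{equation}
By (N), the spectrum of $\bar B=\bar L-\epsilon$ lies in the open right half-plane, and its resolvent has norm at most $2\gamma$ on the imaginary axis. Also $\|\bar B\|_\circ\le3$.

\emph{Step 2: Many directions are contracted.} Take $p_0=\epsilon/4$, and let $\ell$ be the least integer with $p_\ell\ge12$. Then $\ell\le\log_2(192\gamma)$. For each eigenvalue $\lambda$ of $\bar A$,
\[
\Big|\frac{p_0}{p_0+\lambda}\Big|\le\frac15,\qquad
\Big|1-\frac{p_\ell}{p_\ell+\lambda}\Big|\le\frac14 .
\]
Thus $\tr Q(p_\ell)-\tr Q(p_0)\ge(N-1)/2\ge N/4$, and Lemma~\ref{le:markov} gives $\sum_i\sigma_i(T)^2\le21N/22$.

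Put $q=N-\lfloor N/44\rfloor$ and $j=\lfloor\delta N/(k\ell)\rfloor$. Theorem~\ref{th:horn} and the inequality of arithmetic and geometric means yield
\[
\sigma_q(T^j)\le\Big(\prod_{i\le q}\sigma_i(T)\Big)^{j/q}\le\Big(\frac{42}{43}\Big)^{j/2}=:\eta .
\]
So there is a subspace $\mathcal U$ of dimension $N-q+1>4\delta N$ on which $\|T^jx\|_\mu\le\eta\|x\|_\mu$.

\emph{Step 3: The network undoes the contraction.} Let
\[
r(z)=\prod_{l<\ell}\Big(\frac{z-p_l}{z+p_l}\Big)^j ,
\]
so that $r(A)=T^j$. For each $p>0$,
\begin{multline*}
(B+p)^{-1}(B-p)(A-p)(A+p)^{-1}-I\\
=-2p(B+p)^{-1}L_+(A+p)^{-1}
\end{multline*}
has rank at most $k$. Removing the $j\ell$ pairs of factors from the middle of $r(B)r(A)$, one pair at a time, gives
\begin{equation}\label{eq:rank}
\operatorname{rank}\big(r(B)T^j-I\big)\le kj\ell\le\delta N .
\end{equation}

Now apply Cauchy's formula to $r(\bar B)$ on the boundary of $\{\re z\ge0,\ |z|\le4\}$. On this contour $|r|\le1$, and the resolvent of $\bar B$ has norm at most $2\gamma$. The length of the contour is less than $21$, so $\|r(\bar B)\|_\circ\le7\gamma$. Hence $S=\Pi r(B)$ satisfies $\|S\|_\infty\le14\gamma$. Summing over rows, its Euclidean Frobenius norm satisfies
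\begin{equation}\label{eq:frob}
\|S\|_F^2\le196\gamma^2N .
\end{equation}

\emph{Step 4: Comparison.} Let $\mathcal W$ consist of the $x\in\mathcal U$ such that
\begin{itemize}
\item $r(B)T^jx=x$,
\item $\one^Tx=0$, and
\item $x_i=0$ whenever $\mu_i>1/(\delta N)$.
\end{itemize}
Each condition has codimension at most $\delta N$, the first by \eqref{eq:rank}. Hence $\dim\mathcal W\ge\delta N$. For $x\in\mathcal W$ and $y=T^jx$, we have $Sy=x$. By \eqref{eq:mumin},
\[
\|y\|_2^2\le\frac{2N}\epsilon\eta^2\|x\|_\mu^2\le\frac{2\eta^2}{\epsilon\delta}\|Sy\|_2^2 .
\]
The map $x\mapsto y$ is injective, so these $y$ fill a subspace of dimension at least $\delta N$. Therefore $\|S\|_F^2\ge\epsilon\delta^2N/(2\eta^2)$. Together with \eqref{eq:frob}, this gives
\[
(43/42)^j\le784\gamma^3/\delta^2 .
\]
Since $4\gamma\ge2$, both $j+1$ and $\ell$ are at most $C\log(4\gamma)$. Finally,
\[
\delta N/k<(j+1)\ell\le C\log^2(4\gamma),
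\]
which is the claim.
\end{proof}

\subsection{Networks that attain the bound}
Let $\mathcal S_n$ be the set of functions $\sum_{l=0}^{n-1}\rho_l/(s-\lambda_l)$ with $0=\lambda_0<\dots<\lambda_{n-1}$, $\rho_l>0$ and $\sum_l\rho_l=1$. The next lemma is a Laplacian version of the recursion in \cite{Duarte}.

\begin{lemma}\label{le:real}
For every two-way tree with $n$ vertices and root $u$, and every $g\in\mathcal S_n$, there are positive weights whose Laplacian $A$ satisfies $[(s-A)^{-1}]_{uu}=g(s)$.
\end{lemma}

\begin{proof}
We use induction, the case $n=1$ being trivial. For a child $y$ of $u$, let $g_y$ be the corresponding function of the subtree rooted at $y$, taken in isolation. Eliminating the subtrees from $(s-A)x=e_u$ gives
\begin{equation}\label{eq:rec}
\frac1{[(s-A)^{-1}]_{uu}}=s-\sum_y\frac{a_{uy}}{1-a_{yu}g_y(s)} .
\end{equation}
The function $g$ decreases between its poles, so it has $n-1$ simple zeros $\zeta_i>0$. Since $1/g$ vanishes at $0$,
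\[
\frac1{g(s)}=s-\sum_{i=1}^{n-1}\frac{b_is}{s-\zeta_i},\qquad b_i>0 .
\]
Partition the indices into sets $I_y$ whose sizes are those of the subtrees. Put $\psi_y=\sum_{i\in I_y}b_is/(s-\zeta_i)$ and $a_{uy}=\psi_y(\infty)>0$.

The function $\psi_y$ also decreases between its poles. It has $|I_y|$ simple zeros, namely $0$ and one between each pair of consecutive poles. Thus $1-a_{uy}/\psi_y$ vanishes at infinity and has positive residues. It therefore equals $a_{yu}g_y$ for some $a_{yu}>0$ and $g_y\in\mathcal S_{|I_y|}$. Realizing each $g_y$ by induction and using \eqref{eq:rec} finishes the proof.
\end{proof}

\begin{lemma}\label{le:bisect}
Let a two-way tree on $n\ge2$ vertices have a link $\{u,v\}$ whose removal leaves $\lceil n/2\rceil$ vertices on the side of $u$. There is a consensus Laplacian $L$ on this tree whose only cooperative arc is $(u,v)$, whose eigenvalues are real and distinct, and for which $\Gamma(L)\le e^{C\sqrt n}$.

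If the tree is a path, the vector $w$ with $w^TL=0$ and $w^T\one=1$ satisfies $w_z\le-e^{-C\sqrt n}$ at one of the end vertices $z$.
\end{lemma}

\begin{proof}
\emph{Construction.} Put $h=1/\sqrt n$ and $\lambda_l=e^{lh}$ for $1\le l\le n-2$. Since $\int_0^\infty\log\coth(t/2)\,dt=\pi^2/4$,
\[
\prod_{i\ge1}\coth(ih/2)\le\Theta:=e^{\pi^2\sqrt n/4}.
\]
Let $D(s)=\prod_l(s-\lambda_l)$ and $H(s)=(s+1)\prod_l(s+\lambda_l)$. Then
\[
\frac{H(s)}{sD(s)}=1+\frac{(-1)^n}s+\sum_l\frac{R_l}{s-\lambda_l},
\]
where
\[
R_l=2(\lambda_l+1)\prod_{l'\ne l}\frac{\lambda_l+\lambda_{l'}}{\lambda_l-\lambda_{l'}} .
\]
The sign of $R_l$ is $(-1)^{n-l}$, and $1\le|R_l|\le4e^{\sqrt n}\Theta^2$. Define $K_u,K_v>0$, $g_u\in\mathcal S_{\lceil n/2\rceil}$ and $g_v\in\mathcal S_{\lfloor n/2\rfloor}$ by
\begin{align*}
K_ug_u&=\frac{2+(-1)^n}s+\sum_{n-l\text{ even}}\frac{R_l}{s-\lambda_l},\\
K_vg_v&=\frac2s+\sum_{n-l\text{ odd}}\frac{|R_l|}{s-\lambda_l}.
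\end{align*}
Then $K:=\max(K_u,K_v)\le e^{C\sqrt n}$, and all residues of $g_u$ and $g_v$ are at least $1/K$.

Realize $g_u$ and $g_v$ on the two sides by Lemma~\ref{le:real}, and let $A$ be the direct sum of the two Laplacians. Counting poles gives $\det(s-A)=s^2D(s)$. Set
\[
L=-A+(K_ue_u+K_ve_v)(e_u-e_v)^T .
\]
Here $a_{uv}=K_u$, $a_{vu}=-K_v$, and all remaining weights are negative. The matrix determinant lemma gives
\[
\det(s+L)=s^2D\,(1+K_ug_u-K_vg_v)=sH(s).
\]
So $L$ has the distinct eigenvalues $0,1,\lambda_1,\dots,\lambda_{n-2}$.

\emph{Fragility.} On the line $\re s=-1/2$ we have $\|(s-A)^{-1}\|_\infty\le2$, because $e^{-tA}$ is stochastic. On the same line,
\[
\Big|\frac{H(s)}{sD(s)}\Big|\ge\prod_l\frac{\lambda_l-1}{\lambda_l+1}\ge\frac1\Theta .
\]
The Sherman--Morrison formula then gives $\|(s+L)^{-1}\|_\infty\le2+8K\Theta$ there. The function $(s+\bar L)^{-1}$ is analytic for $\re s>-1$ and vanishes at infinity. By the maximum principle, $\gamma(L)\le2+8K\Theta$. Since $\Delta(L)\le K+\tr A\le e^{C\sqrt n}$, the bound on $\Gamma$ follows.

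\emph{Paths.} Choose masses $m_z>0$, with $m_u=m_v=1$, that make $A$ self-adjoint for $\sum_zm_zx_zy_z$. Consider the side of $u$, with far end $z$ and characteristic polynomial $\chi$. Let $\varphi_l$ be its orthonormal eigenvectors, labelled like the eigenvalues $\lambda_l$ on that side, with $\lambda_0=0$. The residues of $g_u$ are $\rho_l=\varphi_l(u)^2$. The vector $\varphi_0$ is constant, so the total mass of this side is $1/\rho_0$.

On a path, $[(s-A)^{-1}]_{zu}$ is a constant multiple of $1/\chi(s)$. Comparing its residues at $\lambda_l$ and at $0$ gives, for $l\neq0$,
\[
|\varphi_l(z)|\sqrt{\rho_l}=\rho_0\prod_{l'\ne0,l}\Big|1-\frac{\lambda_l}{\lambda_{l'}}\Big|^{-1}\le\Theta^2 .
\]
The product runs over that side, and we used $|1-e^{\pm t}|\ge\tanh(t/2)$ for $t>0$. Hence $1/m_z=\sum_l\varphi_l(z)^2\le nK\Theta^4$. The same bound holds on the side of $v$.

For some $\theta$, the vector $w$ equals $\theta m/K_u$ on the side of $u$ and $-\theta m/K_v$ on the side of $v$. Thus
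\[
1\le\|w\|_1=|\theta|\Big(\frac1{2+(-1)^n}+\frac12\Big),
\]
so $|\theta|\ge2/3$. The entries of $w$ at the two ends therefore have opposite signs and modulus at least $e^{-C\sqrt n}$.
\end{proof}

\begin{theo}\label{th:one}
Let $(u,v)$ be any arc of a 2-connected two-way network on $N$ vertices. There is a consensus Laplacian in which $(u,v)$ is cooperative and every other arc is antagonistic. Its eigenvalues are real and distinct, and $\Gamma\le e^{C\sqrt N}$.
\end{theo}

\begin{proof}
Order the vertices as in Theorem~\ref{th:st}. The first $\lceil N/2\rceil$ vertices induce a connected subgraph, and so do the others. Join spanning trees of the two parts by $\{u,v\}$ and apply Lemma~\ref{le:bisect}. Give the remaining arcs sufficiently small negative weights. The eigenvalues stay real and distinct, and by (N) the fragility grows by at most a factor of four.
\end{proof}

Networks with more cooperative arcs are built by joining paths. A negative entry of $w$ lets this be done with antagonistic arcs only.

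\begin{lemma}\label{le:join}
Let $G,G_0\ge1$ and $m\ge2$. Let $L_1,\dots,L_m$ be consensus Laplacians on disjoint clusters, with $\Delta(L_b)=1$ and $\gamma(L_b)\le G$. Suppose the left null vector $w_b$ of $L_b$, normalized by $w_b^T\one=1$, satisfies $w_b(z_b)\le-1/G$ at some vertex $z_b$. Let $L_0$ be a consensus Laplacian on $\{1,\dots,m\}$ with unit weights, out-degrees at most one, and $\gamma(L_0)\le G_0$.

For each arc $(b,b')$ of $L_0$, add an arc from $z_b$ to any vertex of cluster $b'$, with weight $f/w_b(z_b)<0$, where $f=1/(56G^5G_0)$. The result is a consensus Laplacian $L$ with $\Gamma(L)\le784G^6G_0^2$.
\end{lemma}

\begin{proof}
For a vector $x_b$ on cluster $b$, we have $x_b-\one w_b^Tx_b=L_bx'$ for some $x'$ with $\|x'\|_\circ\le G\|x_b\|_\circ$. Therefore
\begin{equation}\label{eq:proj}
\|x_b-\one w_b^Tx_b\|_\infty\le2G\|x_b\|_\circ,\qquad\|w_b\|_1\le3G .
\end{equation}
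Write $L=\bigoplus_bL_b+fE$, where $\Delta(E)\le G$. Suppose that $\re s\ge0$ and $(s+L)x=d$ modulo $\one$. Put $\xi_b=w_b^Tx_b$, $y_b=x_b-\xi_b\one$ and $X=f\|x\|_\circ$. The equation on each cluster, together with \eqref{eq:proj}, gives
\[
\|y\|_\infty\le2G^2\big(\|d\|_\infty+2GX\big).
\]
Multiplying the equation on cluster $b$ by $w_b^T$ shows that, modulo $\one$, the vector $(s+fL_0)\xi$ has entries $w_b^T(d-fEy)_b$. Hence
\[
f\|\xi\|_\circ\le3GG_0\big(\|d\|_\infty+2fG\|y\|_\infty\big).
\]
Since $\|x\|_\circ\le\|\xi\|_\circ+\|y\|_\infty$,
\begin{align*}
X&\le3GG_0\|d\|_\infty+7G^2G_0f\|y\|_\infty\\
&\le(3GG_0+\tfrac14)\|d\|_\infty+\tfrac12X .
\end{align*}
Thus $\|x\|_\circ\le7GG_0\|d\|_\infty/f$. So $s+\bar L$ is invertible, and $\gamma(L)\le392G^6G_0^2$. Finally, $\Delta(L)\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Split the vertices into $m=\min(k,\lfloor N/2\rfloor)$ paths, with sizes between $2$ and $3N/k$. Weight each path by Lemma~\ref{le:bisect} and rescale it so that $\Delta=1$. If $m=1$, we are done. Otherwise apply Lemma~\ref{le:join} with $G=e^{C\sqrt{N/k}}$ and with the arcs $(b,1)$, $b\ge2$. Then $\bar L_0=I$, so $G_0=1$ is admissible.
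\end{proof}

\begin{cor}\label{co:ring}
A ring digraph with $m\ge2$ macro-vertices, of sizes between $2$ and $n$, carries a consensus Laplacian with exactly $m$ cooperative arcs and $\Gamma\le m^6e^{C\sqrt n}$. If all sizes equal $n$, every consensus Laplacian with $m$ cooperative arcs has $\Gamma\ge\frac14e^{c\sqrt n}$.
\end{cor}

\begin{proof}
Weight each macro-vertex by Lemma~\ref{le:bisect}, oriented so that its one-way arc starts at the end where $w_z<0$. Apply Lemma~\ref{le:join} with the directed cycle as $L_0$. This $L_0$ is normal, and its nonzero eigenvalues have real part at least $8/m^2$. Hence $G_0=m^3$ is admissible. The lower bound is Theorem~\ref{th:main}(i).
\end{proof}

\subsection{Sign patterns on ring digraphs and trees}
We next determine where the cooperative arcs must lie. Fix a sign $s_{ij}\in\{\pm1\}$ for each arc.

\begin{definition}
A labelling assigns a sign $\omega_i$ to each vertex and a sign $\kappa_{\{i,j\}}$ to each link, so that $\omega_i\kappa_{\{i,j\}}=s_{ij}$ for every arc $(i,j)$. Its excess is $\sum_i\omega_i-\sum_e\kappa_e$.
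\end{definition}

\begin{theo}\label{th:sign}
For a sign pattern on a ring digraph or on a two-way tree, the following are equivalent.
\begin{enumerate}
\item[(a)] Some consensus Laplacian has these signs.
\item[(b)] Some consensus Laplacian with real and distinct eigenvalues has these signs.
\item[(c)] No labelling has excess greater than $2$.
\end{enumerate}
In particular, (a) holds if no labelling exists.
\end{theo}

\begin{proof}
Clearly (b) implies (a). Below, the signature of a Hermitian matrix is the number of its positive eigenvalues minus the number of its negative ones.

\emph{(a) implies (c) for trees.} Given a labelling, choose numbers $w_i$ of sign $\omega_i$ with $w_ia_{ij}=w_ja_{ji}$, and put $W=\diag(w)$. The quadratic form of the symmetric matrix $WL$ is $\sum_{\{i,j\}}w_ia_{ij}(x_i-x_j)^2$. It has nullity one and signature $\sum\kappa_e$. For $s>0$ the matrix $sW+WL$ is nonsingular, so its signature is constant and equals $\sum\omega_i$. Letting $s\to0$ shows that the two signatures differ by at most one.

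\emph{(a) implies (c) for rings.} Let $f_i=a_{i,i-1}$ and $b_i=a_{i,i+1}$. Define a square matrix $Y$ whose row for the link $\{i-1,i\}$ has $\sqrt{|f_i|}$ in column $i$ and $-\sqrt{|b_{i-1}|}$ in column $i-1$. In one row, multiply the second of these entries by $\iota$. Then $\re\det Y=\prod_i\sqrt{|f_i|}\ne0$.

Given a labelling, put $\Omega=\diag(\omega)$ and $M=Y^*\diag(\kappa)Y$. The matrices $\Omega M$ and $L$ have the same diagonal entries $f_i+b_i$. They also have the same products $f_ib_{i-1}$ of opposite off-diagonal entries. In the expansion of a determinant on a ring, the only other terms are the two $N$-cycles, and these do not involve the diagonal. Hence
\[
F(s):=\det(s+\Omega M)=\det(s+L)+\text{constant}.
\]
By (a), $\det(s+L)$ has nonnegative coefficients. So $F'>0$ on $(0,\infty)$, and $F$ has at most one zero there, which is simple.

The Hermitian matrix $s\Omega+M$ is nonsingular at $s=0$, with signature $\sum\kappa_e$. For large $s$ its signature is $\sum\omega_i$. In between it is singular at most once, with nullity one. The excess is therefore at most $2$.

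\emph{(c) implies (b).} We use induction on $N$. For the induction we admit rings with two vertices and two links, the weights of parallel arcs being added.

If all arcs were antagonistic, the labelling $\omega\equiv1$, $\kappa\equiv-1$ would have excess at least $2N-1>2$. So some arc $(i,j)$ is cooperative. If $N=2$, the eigenvalues are $0$ and the sum of all weights, and a large $a_{ij}$ gives (b).

For $N\ge3$, contract the link $\{i,j\}$ into $j$. Each link $\{i,l\}$ with $l\ne j$ becomes a link $\{j,l\}$, with arcs as follows.
\begin{itemize}
\item An arc $(l,i)$ becomes an arc $(l,j)$ of the same sign.
\item An arc $(i,l)$ becomes an arc $(j,l)$ of sign $s_{ji}s_{il}$ if $(j,i)$ is an arc, and is deleted otherwise.
\end{itemize}
A two-way tree remains a two-way tree. A ring keeps a full cycle of forward arcs, whether $(i,j)$ is a forward or a reverse arc.

Every labelling of the contracted pattern extends to the original one with $\omega_i=\kappa_{\{i,j\}}$. If $(j,i)$ is an arc, take this common value to be $\omega_js_{ji}$. Otherwise we are on a ring, so at most one arc $(i,l)$ with $l\neq j$ constrains the value, and we choose it accordingly. The extension has the same excess. Thus the contracted pattern satisfies (c), and by induction it has a Laplacian $L'$, with weights $a'$, as in (b).

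Let $\epsilon,t>0$. Keep the weights of the arcs that do not meet $i$, and give $(l,i)$ the weight of the arc that replaced it. For the arcs $(i,l)$ with $l\ne j$, define $p_l$ as follows.
\begin{itemize}
\item If $(j,i)$ is an arc, put $a_{ji}=s_{ji}/\epsilon$ and $p_l=\epsilon s_{ji}a'_{jl}$, where $a'_{jl}$ is the weight of the arc that replaced $(i,l)$.
\item Otherwise put $p_l=\epsilon s_{il}$.
\end{itemize}
Let $p_j=1-\sum_{l\ne j}p_l$, and set $a_{il}=tp_l$ for every arc $(i,l)$. For small $\epsilon$, all signs are correct.

Let $L_\epsilon$ be obtained from $L$ by deleting row $i$ and substituting $x_i=\sum_lp_lx_l$. Then $L_\epsilon\to L'$ as $\epsilon\to0$. Fix $\epsilon$ so small that $L_\epsilon$ also has the properties in (b). Linearity of the determinant in row $i$ gives
\[
t^{-1}\det(s+L)\to\det(s+L_\epsilon)\qquad(t\to\infty).
\]
Hence $N-1$ eigenvalues of $L$ tend to those of $L_\epsilon$. They are eventually real and distinct, and the one tending to $0$ equals $0$. The trace shows that the last eigenvalue tends to $+\infty$. This proves (b).
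\end{proof}

Condition (c) can be checked in linear time. Number the vertices of a macro-vertex as $1,\dots,n$, starting from the tail of its one-way arc. List its $2n-1$ weights as
\[
(c_1,\dots,c_{2n-1})=(a_{10},a_{12},a_{21},a_{23},a_{32},\dots,a_{n,n-1}).
\]
Put $\tau_0=1$ and $\tau_t=-\sgn(c_t)\tau_{t-1}$. Call $\frac12\big|\sum_{t=0}^{2n-1}\tau_t\big|$ the \emph{index} of the macro-vertex.

\begin{cor}\label{co:index}
A sign pattern on a ring digraph with $m\ge1$ macro-vertices allows consensus if and only if their indices sum to at most one. The least possible number of cooperative arcs is $m$ if every macro-vertex has at least two vertices, and is $m-1$ otherwise.
\end{cor}

\begin{proof}
The labels of different macro-vertices are independent. On one macro-vertex and its links, the sequence $-\kappa_{\{0,1\}},\omega_1,-\kappa_{\{1,2\}},\dots,\omega_n$ equals $\pm(\tau_t)$. The largest excess is therefore twice the sum of the indices.

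A macro-vertex of size $n$ with no cooperative arc has index $n$. So at most one macro-vertex can lack a cooperative arc, and it must be a single vertex. Conversely, the index is zero when $c_n$ is the only positive weight.
\end{proof}

\begin{rmk}
For the directed cycle, Corollary~\ref{co:index} recovers the rule of at most one negative gain \cite{SG}. For macro-vertices of size two, it shows that $N$ of the $3N/2$ arcs, and no more, can be antagonistic.
\end{rmk}

\subsection{Application to a swarm of double integrators}\label{sec:second}
As in \cite{DKM}, model each horizontal coordinate of a swarm by
\begin{equation}\label{eq:second}
\ddot p=-\alpha Lp-\beta L\dot p+d,\qquad\alpha,\beta>0 ,
\end{equation}
where $p$ is measured relative to a desired formation. Let $\gamma_2$ be the gain from $d$ to the disagreement of $\alpha p+\beta\dot p$, defined in the same way as $\gamma$.

\begin{cor}
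If \eqref{eq:second} reaches consensus for $d=0$, then $L$ is a consensus Laplacian and $\gamma_2\ge\gamma(L)$. Conversely, let $L$ be a consensus Laplacian. If $\alpha/\beta^2\le1/(2\gamma(L))$, then \eqref{eq:second} reaches consensus and $\gamma_2\le2\gamma(L)$. If $L$ has real spectrum, \eqref{eq:second} reaches consensus for all $\alpha,\beta>0$.
\end{cor}

\begin{proof}
The transfer matrix is $(z(s)+\bar L)^{-1}$, where
\[
z(s)=\frac{s^2}{\beta s+\alpha}=\frac s\beta-\frac\alpha{\beta^2}+\frac{\alpha^2}{\beta^2(\beta s+\alpha)} .
\]
Consensus holds exactly when $z(s)+\bar L$ is invertible for all $s$ with $\re s\ge0$.

If $\re z_0\ge0$, the roots of $s^2-z_0\beta s-z_0\alpha$ sum to $z_0\beta$, so one of them has $\re s\ge0$. Thus $z$ maps the closed right half-plane onto a set that contains it, which proves the first claim. The second follows from $\re z(s)\ge-\alpha/\beta^2$ and (N). The last holds because $s^2+\beta\lambda s+\alpha\lambda$ is Hurwitz for every $\lambda>0$.
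\end{proof}

No tuning of $\alpha$ and $\beta$ can therefore evade Theorem~\ref{th:main}(i). Moreover, the weights in Theorems~\ref{th:one} and~\ref{th:sign}(b) achieve the formation for every choice of $\alpha,\beta>0$.

\section{ILLUSTRATIVE EXAMPLES}
\begin{example}
On the two-way path with four vertices, take
\[
L=\begin{bmatrix}-2&2&0&0\\4&131&-135&0\\0&108&-110&2\\0&0&1&-1\end{bmatrix}.
\]
Only $a_{23}=135$ is cooperative. Yet $\det(s+L)=s(s+3)(s+6)(s+9)$, so the agents reach consensus.
\end{example}

\begin{example}
Consider a ring with $m\ge2$ macro-vertices of size two, each with weights $(c_1,c_2,c_3)$. Then
\[
\det(s+L)=\big(s^2+(c_1+c_2+c_3)s+c_1c_3\big)^m-(c_1c_3)^m .
\]
The weights $(1,g,1)$ studied in \cite{DKM} thus give the same spectrum as $(-1,g+4,-1)$, for which every forward arc is antagonistic. The sign pattern $(-,+,-)$ has index zero. By contrast, $(+,-,-)$ has index one. Two macro-vertices with that pattern rule out consensus, however the rest of the ring is weighted.
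\end{example}

\section{CONCLUSION}
With non-reciprocal weights, consensus on a 2-connected two-way network needs only one cooperative arc. Robust consensus needs many more: the least fragility with $k$ cooperative arcs is root-exponential in $N/k$, and the threshold for polynomial fragility has order $N/\log^2N$. On ring digraphs and two-way trees, the admissible sign patterns were found exactly. The constants in the two exponents of Theorem~\ref{th:main} were not matched, and the sign test was proved only for rings and trees. All results concern linear agents with constant weights.

\end{document}
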